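# The memory cost of sequential change-point detection via online convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a change-point detector needs in order to match the generalized likelihood ratio (GLR) procedure. We consider a known pre-change parameter, an unknown post-change parameter of fixed dimension, and a concave log-likelihood whose Lipschitz scale is polynomial in the window length $n$. For $\mathrm{polylog}(n)\le M\le n$, we construct an $M$-bit one-sample update with regret $O(\log^2 n/\log M)$ on every interval of every data sequence. For $\log\gamma\le n$, it yields a detector with average run length at least $\gamma$ that never stops later than the window-limited GLR with threshold $\log\gamma+O(\log^2n/\log M)$. For $M$ up to a small power of $n$, we prove matching lower bounds for logistic regression with three parameters of polynomial size. The delay lower bound covers all $M$-bit procedures and uses worst-case covariates that depend on past responses. Thus, in the worst case, logarithmic regret and nearly second-order optimality require $n^{\Omega(1)}$ bits. When events are rare, an $M$-bit procedure can be slower than GLR by a factor of order $\log\gamma/\log M$.

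## 1. Introduction

In sequential change-point detection, one must raise an alarm soon after the distribution of a data stream changes, subject to a lower bound $\gamma$ on the average run length (ARL) to a false alarm. We study the parametric problem in which the pre-change parameter $\theta_0$ is known and the post-change parameter $\theta$ is not. We ask how much of the past a procedure must remember.

### 1.1. Motivation: Is the dilemma between CUSUM and GLR real?

When $\theta$ is known, CUSUM stores one number and is asymptotically optimal for i.i.d. data [2]. When $\theta$ is unknown, the GLR procedure maximizes the likelihood over $\theta$ and the change time. Without a sufficient statistic, it keeps all $n$ observations in its window [3].

Cao, Xie, Xie and Xu [1] proposed a way out of this dilemma. Following [4,5], they replace the maximum likelihood estimate by a non-anticipating one, computed by an online convex optimization (OCO) algorithm that sees each sample once. For i.i.d. exponential families, they show that logarithmic regret gives a delay within $O(\log\log\gamma)$ of the optimum. They call this *nearly second-order asymptotic optimality*.

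Exponential families have sufficient statistics, however, and the approach is most needed in convex models that have none. Does a small one-sample update with logarithmic regret exist in such models? Can any procedure with small memory match GLR? We show that the worst-case answer to both questions is no, and we find the order of the loss.

### 1.2. Application scenario: Rare events in the plane

Suppose each record consists of a location $z_t\in\mathbb R^2$ and an indicator $y_t$ of a rare event. Before the change, the event probability is constant. Afterwards, events concentrate on one side of an unknown line. The locations inspected may depend on earlier events. This is logistic regression with an intercept and two slopes.

A new event supports the alternative only if its location has not already been cleared by earlier negative records. GLR can check this, but a procedure that has forgotten those records cannot. Our lower bounds make this loss recur at many spatial scales.

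### 1.3. Contributions

Throughout, logarithms are natural and

$$L=L(n,M)=\frac{(\log n)^2}{\log M}.$$

The dimension is fixed, and the Lipschitz scale of the log-likelihood is at most polynomial in $n$.

First, for every such concave log-likelihood and $\mathrm{polylog}(n)\le M\le n$, we construct an $M$-bit predictor with regret $O(L)$ on all intervals (Theorem 1). It needs no curvature, smoothness or stochastic assumption. It gives a detector that is pathwise at least as fast as GLR with threshold $\log\gamma+O(L)$ (Theorem 3).

Second, for $M\le n^c$ we show that the order $L$ cannot be improved in the model of Section 1.2. The regret bound (Theorem 2) holds with fixed covariates and correctly specified responses. The delay bound (Theorem 4) holds for every $M$-bit procedure, whether or not it uses likelihood ratios. It uses a covariate process with feedback, chosen according to $n$, $M$ and $\gamma$.

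Third, in the same example the second-order loss persists for the adaptive procedures of [1] at threshold $\log\gamma$. This holds however many branches they keep, provided each branch has $M$ bits (Theorem 5).

### 1.4. Literature and related work

The survey [6] discusses computation versus delay. Window-limited CUSUM [7] is first-order optimal with a short estimation window. Halme, Poor and Koivunen [8] obtain a remainder $O((\log\log\gamma)^2)$ by mixing windows of lengths up to order $\log\gamma$. Huang, Lee and Xie [9] bound delay by regret for non-stationary changes. For a Gaussian mean, pruning computes the GLR statistic exactly and cheaply [10].

In online learning, Bayesian mixtures have regret logarithmic in both the horizon and the parameter norm, but they use all past data [11,12]. One-pass methods for logistic and related models have guarantees that depend polynomially or exponentially on the norm [13–15]. The lower bounds of [16] concern predictors restricted to the model, whereas ours allow arbitrary predictive distributions. A factor of the form $\log n/\log M$ appears in the upper bounds of [17], as the cost of tracking with a limited number of copies of a given predictor. Here it is unavoidable even without tracking.

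Memory lower bounds for learning include [18,19]. The closest to ours is [20], which uses points in convex position and the indexing problem to show that the logistic loss is hard to approximate in a stream. That result does not bound regret or delay, since a good predictor need not approximate the loss. To our knowledge, the trade-off proved here is new.

We also borrow fixed-share weighting [21], cutting planes [22], the homothety bound for mixtures [23], and Lai's choice of a window with small false-alarm probability [3].

## 2. Preliminaries

### 2.1. Sequential change-point detection

We observe $X_t=(z_t,y_t)$, $t\ge1$. Given the past and the covariate $z_t$, the response $y_t$ has density $f_{\theta_0}(\cdot\mid z_t)$ for $t\le\nu$, and $f_\theta(\cdot\mid z_t)$ for $t>\nu$. The covariate may depend on the past through any mechanism that does not involve $\theta$ or $\nu$. The log-likelihood ratio for $\nu=k-1$ is therefore

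$$S_{k,t}(\theta)=\sum_{i=k}^t\log\frac{f_\theta(y_i\mid z_i)}{f_{\theta_0}(y_i\mid z_i)}.$$

Write $\mathbb P_{\theta,\nu}$ for the law with a change and $\mathbb P_\infty$ for the law without one. The ARL of a stopping time $T$ is $\mathbb E_\infty T$, and its delay is

$$\mathrm{CADD}_\theta(T)=\sup_{\nu\ge0}\mathbb E_{\theta,\nu}[T-\nu\mid T>\nu].$$

Given a parameter set $\Gamma\ni\theta_0$, the GLR procedure with window $w$ is

$$T^w_{\rm GLR}(b)=\inf\Big\{t:\max_{(t-w)^+<k\le t}\ \sup_{\theta\in\Gamma}S_{k,t}(\theta)\ge b\Big\}.$$

### 2.2. Log-concave models

**Assumption 1.** The set $\Gamma\subset\mathbb R^d$ is compact and convex, with nonempty interior. For every $(z,y)$, the function $\theta\mapsto\log f_\theta(y\mid z)$ is concave on $\Gamma$ and Lipschitz with constant $G/\operatorname{diam}\Gamma$, where $G\ge1$.

We call $G$ the *scale*. For $0<s\le1$, the set $\theta+s(\Gamma-\theta)$ has volume $s^d\operatorname{vol}\Gamma$, and

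$$|\log f_v(y\mid z)-\log f_\theta(y\mid z)|\le sG\qquad\text{for }v\in\theta+s(\Gamma-\theta).\tag{1}$$

In particular, the average $\bar f$ of $f_v$ over $v\in\Gamma$ satisfies

$$\bar f\ge e^{-1}G^{-d}f_\theta\qquad\text{for every }\theta\in\Gamma.\tag{2}$$

The following false-alarm bound is standard [1,5].

**Lemma 1.** *For each $k$, let $(\Lambda_{k,t})_{t\ge k-1}$ be a nonnegative $\mathbb P_\infty$-supermartingale starting at $1$. If $\sum_{k\le T}\Lambda_{k,T}\ge\gamma$ on $\{T<\infty\}$, then $\mathbb E_\infty T\ge\gamma$. In particular, under Assumption 1, $T^w_{\rm GLR}(\log\gamma+1+d\log(Gw))$ has ARL at least $\gamma$.*

### 2.3. One-sample updates with $M$ bits

An *$M$-bit procedure* keeps a state $s_t=\Psi_t(s_{t-1},X_t,\omega)\in\{0,1\}^M$, where $\omega$ is a random seed independent of the data. The maps $\Psi_t$ are arbitrary, and neither the clock nor the seed counts as memory. Our upper bounds use no seed and store their own clock.

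A *detector* decides whether to stop from $(t,s_{t-1},X_t,\omega)$. A *predictor* outputs a density $q_t(\cdot\mid z_t)$ determined by $(t,s_{t-1},z_t,\omega)$. Its regret against $\theta$ is

$$\mathcal R_{k,t}(\theta)=\sum_{i=k}^t r_i(\theta),\qquad r_i(\theta)=\log\frac{f_\theta(y_i\mid z_i)}{q_i(y_i\mid z_i)}.$$

A recursive estimator stored to $M$ bits is a predictor with $q_t=f_{\hat\theta_{t-1}}$.

The adaptive CUSUM (ACM) and adaptive Shiryaev–Roberts (ASR) procedures of [1] start a predictor $q_{k,\cdot}$, called a *branch*, at each time $k$. They form

$$\Lambda_{k,t}=\prod_{i=k}^t \frac{q_{k,i}(y_i\mid z_i)}{f_{\theta_0}(y_i\mid z_i)}$$

and stop when $\max_k\Lambda_{k,t}$, respectively $\sum_k\Lambda_{k,t}$, exceeds $e^b$.

### 2.4. An OCO algorithm with $M$ bits

A single grid accurate for $n$ samples would need polynomially many points. We keep a few small grids at different volume scales instead. When one becomes too coarse, concavity confines the competitive parameters to a much smaller set, which is passed to the next scale.

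John's theorem [24] states that every convex body contains an ellipsoid whose $d$-fold dilate contains the body. Ellipsoids are always dilated about their centers. After an affine change of coordinates, we may therefore assume $d^{-1}\mathbb B\subset\Gamma\subset\mathbb B$, where $\mathbb B$ is the unit ball. This preserves (1), and the log-likelihood has supergradients of norm at most $dG$. Put

$$m=\lfloor M^{1/(2d(d+1))}\rfloor,\qquad V_j=m^{-j}\operatorname{vol}\mathbb B.$$

**Lemma 2.** *There are $c_1,C_1>0$, depending only on $d$, such that the following hold with $\lambda=1+C_1m$.*

*(a) For each $j$ there is a family $\mathcal E_j$ of at most $(C_1m^j)^{d+d^2}$ ellipsoids of volume $V_j$, such that every convex subset of $\mathbb B$ of volume at most $c_1V_j$ lies in one of them.*

*(b) If ellipsoids $E,E'$ have volume $V_j$ and $E'\not\subset\lambda E$, then $\operatorname{vol}(E\cap E')\le c_1V_{j+1}$.*

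*(c) A convex body in $\mathbb B$ of volume $v\operatorname{vol}\mathbb B$ contains a ball of radius $d^{-d}v$.*

Let $J$ be the least integer with $V_J<(Gn)^{-d}\operatorname{vol}\Gamma$, and set

$$\eta=\frac1{20J},\qquad \rho=\frac{c_1}{d^dm\lambda^d},\qquad \delta=\frac{\eta\rho}{2\sqrt d},\qquad N_s=1+J\lceil3/\delta\rceil^d,$$

$$R=2\big[(4J+1)\log(nN_s)+(2J+1)(1+d\log G)+2\big].\tag{3}$$

Each *level* $j=0,\dots,J-1$ holds a current ellipsoid $E_j$ and the latest ellipsoid $E_j'$ it has received. Level $0$ always has $E_0=E_0'=\mathbb B$. The other levels start with an arbitrary $E_j=E_j'\in\mathcal E_j$.

The *frame* of level $j$ is $\Omega_j=\lambda E_j$. Its *grid* is the image of $\delta\mathbb Z^d\cap\mathbb B$ under a fixed affine map from $\mathbb B$ onto $\Omega_j$, restricted to $\Gamma$. Each grid point $x$ carries an affine function $F_x$, initially zero, and is initially unfrozen.

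There are $N_s$ *slots*: slot $0$, and $\lceil3/\delta\rceil^d$ slots for each level. A slot assigned to grid point $x$ predicts $f_x$. All other slots, including slot $0$, predict $\bar f$. The slot weights $w_i$ start at $1/N_s$.

**Algorithm 1.** For $t=1,\dots,n$:

1. Predict $q_t=\sum_iw_if^{(i)}$, where $f^{(i)}$ is the prediction of slot $i$.
2. Observe $y_t$. Replace $w_i$ by $(1-1/n)\,w_if^{(i)}(y_t\mid z_t)/q_t(y_t\mid z_t)$, rounded up to a multiple of $1/(nN_s)$. These numbers sum to at most $1$; give the remainder to slot $0$.
3. For each unfrozen grid point $x$, round a tangent plane of $r_t$ at $x$ to an affine function $g$ with $g\ge r_t$ on $\Gamma$ and $g(x)\le r_t(x)+1/n$. Add $g$ to $F_x$. Freeze $x$ if $F_x(x)<-R-1$.
4. For $j=0,\dots,J-1$, in this order, let
$$P_j=\{v\in\Gamma\cap\Omega_j: F_x(v)\ge-R-1\text{ for all frozen }x\text{ of level }j\}.$$
   - If $E_j'\not\subset\Omega_j$, level $j$ *fires* with the set $\Gamma\cap E_j\cap E_j'$.
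   - Otherwise, if $\operatorname{vol}P_j\le c_1V_{j+1}$, it fires with the set $P_j$.
   - On firing, set $E'_{j+1}$ to a member of $\mathcal E_{j+1}$ containing that set. Then set $E_j=E_j'$ and rebuild the grid of level $j$, with every point unfrozen and every $F_x=0$.

Lemma 2(a,b) guarantees that the required member of $\mathcal E_{j+1}$ exists. The ellipsoid $E_J'$ is used only in the analysis.

## 3. The trade-off between memory and second-order optimality

Our lower bounds use the logistic model

$$f_\theta(1\mid z)=\frac1{1+e^{-\theta^\intercal(1,z)}},\qquad z\in[-2,2]^2,\qquad \Gamma=\{\theta\in\mathbb R^3:\|\theta\|\le n^{\kappa_0}\}.\tag{4}$$

It satisfies Assumption 1 with $G\le6n^{\kappa_0}$. In the statements about (4), the numbers $\kappa_0$, $n_0$, $c$ and $C$ are positive absolute constants.

### 3.1. Regret of one-sample updates

**Theorem 1 (Upper bound for the regret).** *Fix $d$ and $\kappa$. There is $C=C(d,\kappa)$ with the following property. Suppose Assumption 1 holds with $G\le n^\kappa$, that $n\ge C$, and that $C(\log n)^{2d+4}\le M\le n$. Then Algorithm 1 is an $M$-bit predictor, and for every data sequence*

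$$\max_{1\le k\le t\le n}\ \sup_{\theta\in\Gamma}\mathcal R_{k,t}(\theta)\le C\,\frac{(\log n)^2}{\log M}.$$

The proof follows a competitive parameter through the levels. Each level costs $O(\log n)$, and there are $O(\log n/\log M)$ levels.

**Theorem 2 (Lower bound for the regret).** *Consider model (4) with $n\ge n_0$ and $\log n\le M\le n^c$. For every $M$-bit predictor there are $\theta\in\Gamma$ and fixed covariates $z_1,\dots,z_n$ such that, when the responses are drawn from $f_\theta$,*

$$\mathbb E\,\mathcal R_{1,n}(\theta)\ge\frac{(\log n)^2}{\log M}.$$

Hence, at polynomial scale, the logarithmic regret property assumed in [1] can always be achieved with $n^a$ bits, for any fixed $a>0$. It cannot always be achieved with $n^{o(1)}$ bits.

### 3.2. Sequential change-point detection

Run two copies of Algorithm 1, each with horizon $2n$ and $M/3$ bits. Restart one after times $2n,4n,\dots$ and the other after times $n,3n,\dots$. Each copy drives a CUSUM recursion

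$$W_t=\Big(W_{t-1}+\frac1n\Big\lfloor n\log\frac{q_t(y_t\mid z_t)}{f_{\theta_0}(y_t\mid z_t)}\Big\rfloor\Big)^+,\qquad W_0=0.$$

Let $T^n_M$ be the first time either recursion reaches $\log(2\gamma)$.

**Theorem 3 (Upper bound for the delay).** *Assume the hypotheses of Theorem 1, with a larger $C$, and $0\le\log\gamma\le n$. Then $T_M^n$ is an $M$-bit detector, and its ARL is at least $\gamma$ for every covariate process. On every data sequence,*

$$T_M^n\le T^n_{\rm GLR}(\log\gamma+CL).$$

Every delay bound for GLR at this threshold therefore applies to $T_M^n$. For $M=n^a$, the margin $CL$ is $O(\log n)$, the same order as the margin in Lemma 1.

**Theorem 4 (Matching lower bound for the delay).** *Consider model (4) with $n\ge n_0$, $\log\gamma\le n\le\gamma^{1/4}$ and $\log n\le M\le n^c$. There are a pre-change parameter $\theta_0$, a covariate process depending on past responses, a finite set $\Theta^*\subset\Gamma$, and a number $I\asymp(\log\gamma+L)/n$ with the following properties.*

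*(i) Every $M$-bit detector $T$ with ARL at least $\gamma$, even one designed for this process, satisfies*
$$\max_{\theta\in\Theta^*}\mathrm{CADD}_\theta(T)\ge\frac{\log\gamma+L}{I}.$$

*(ii) The GLR procedure of Lemma 1 with window $n^2$ satisfies*
$$\max_{\theta\in\Theta^*}\mathrm{CADD}_\theta(T_{\rm GLR})\le\frac{\log\gamma+C\log n}{I}.$$

*(iii) If also $M\ge C(\log n)^{10}$, then $\max_{\theta\in\Theta^*}\mathrm{CADD}_\theta(T_M^{n^2})\le(\log\gamma+CL)/I$.*

The two ends of the range of $n$ give a second-order and a first-order statement.

**Corollary 1.** *In the setting of Theorem 4, let $T$ be an $M$-bit detector with ARL at least $\gamma$.*

*(a) If $n=\lceil\log\gamma\rceil$, then $I\asymp1$, and for some $\theta\in\Theta^*$,*
$$\mathrm{CADD}_\theta(T)-\mathrm{CADD}_\theta(T_{\rm GLR})\ge c\,\frac{(\log\log\gamma)^2}{\log M}.$$

*(b) If $n=\lfloor\gamma^{1/4}\rfloor$, then for some $\theta\in\Theta^*$,*
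$$\frac{\mathrm{CADD}_\theta(T)}{\mathrm{CADD}_\theta(T_{\rm GLR})}\ge c\,\frac{\log\gamma}{\log M}.$$

By (a), nearly second-order optimality uniformly over these problems requires $(\log\gamma)^{\Omega(1)}$ bits. By (b), even staying within a constant factor of GLR can require $\gamma^{\Omega(1)}$ bits.

ACM and ASR keep many branches, so their total memory may be too large for Theorem 4 to apply. The second-order loss remains.

**Theorem 5 (ACM and ASR).** *In the setting of Theorem 4 with $n=\lceil\log\gamma\rceil$, the inequality in (i) also holds for every ACM or ASR procedure whose threshold is $b\ge\log\gamma$ and whose branches are $M$-bit predictors. The window may be finite or infinite.*

These results do not conflict with [1], which treats a fixed exponential family with i.i.d. data.

### 3.3. Example: The hard covariate process

Set $\varepsilon=1/200$ and $A=280/\varepsilon$, and take $c\le\varepsilon/160$. In this section and in the lower-bound proofs, let

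$$K=M^4,\qquad N=M^8,\qquad J=\lceil A\log n/\log M\rceil.$$

The process has two further parameters, $p\in\{J/n,4J/n\}$ and $\beta\in[0,1)$. Put $h=\log(1/p)$. For large $n$,

$$J\le\tfrac12\log n\le h\le\log n\le M,\qquad Np\le1,\qquad Jh\ge AL/2.\tag{5}$$

**Parameters.** Let $\theta_0=(\log\frac p{1-p},0,0)$, so that pre-change responses are Bernoulli($p$). Let $U=\{(i+\frac12)N^{-J}:0\le i<N^J\}$ and $H=16N^{2J}\log n$. Define

$$\theta_u=H(-u^2,u,1),\qquad\Theta^*=\{\theta_u:u\in U\}.$$

These points lie in $\Gamma$ if $\kappa_0=16A+3$.

To *show* an interval $[x,x']\subset[0,1]$ with endpoints in $N^{-J}\mathbb Z$ means to use the covariate $z=(x+x',-xx')$. Then

$$\theta_u^\intercal(1,z)=H(u-x)(x'-u),$$

which has absolute value at least $4\log n$. Under $\theta_u$, the response therefore equals $\mathbf 1\{u\in[x,x']\}$ except with probability at most $n^{-4}$. We call an exception an *error*.

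**Covariates.** Time is divided into blocks of $n^2$ rounds. Each block starts afresh and passes through *stages* $1,\dots,J$. A stage has a *node*, an interval that is $[0,1]$ in stage 1. Split the node into $N$ equal subintervals, and extend the first to $0$ and the last to $1$. This gives $N$ *cells* that partition $[0,1]$.

At the start of the stage, draw a list of $K$ independent uniform cells. Each round is then of one of three types.

- With probability $\beta$, it is a *marker* and shows $[0,1]$.
- With probability $(1-\beta)Np$, it is a *probe* and shows a uniformly random cell.
- Otherwise, it is a *decoy* and shows a uniformly random entry of the list.

The stage ends at the first non-marker round with response $1$. The subinterval corresponding to the cell shown becomes the next node. Let $\tau$ be the end of stage $J$. From then until the block ends, the cells are those of stage 1 and decoys show $[0,0]$.

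In every state, a round probes the cell containing $u$ with probability exactly $(1-\beta)p$.

**Two auxiliary laws.** Consider one block, prolonged indefinitely.

- Under $\mathbb P^*$, the point $u$ is uniform on $U$ and there are no errors.
- Under $\mathbb Q$, markers have response $1$ and all other responses are Bernoulli($p$).

Stages usually end on a probe under $\mathbb P^*$ and on a decoy under $\mathbb Q$. The next lemma says that a small memory cannot tell the difference.

**Lemma 3.** *Feed the data to a deterministic automaton with at most $e^{5M}$ states and time-dependent transitions. Fix the marker times and the history before a stage. Under either law, the distribution of the triple (end time of the stage, state at that time, next node) depends on that history only through the starting time, state and node. The two distributions differ by at most $2M^{-3/2}$ in total variation.*

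*Consequently, the laws of $\tau$ together with the state at $\tau$ differ by at most $2M^{-1/2}$.*

## 4. Conclusion

For log-concave models of fixed dimension and polynomial scale, and for $\mathrm{polylog}(n)\le M\le n^c$, the worst-case cost of keeping $M$ bits is of order $(\log n)^2/\log M$. The same quantity governs regret and the information needed for detection beyond $\log\gamma$. The dilemma identified in [1] is therefore real, although any fixed power of $n$ bits restores the logarithmic order.

The lower bounds need a growing scale: for logistic regression with bounded parameters and covariates, the online Newton step has logarithmic regret using $O(d^2)$ numbers [13]. We do not know whether Theorem 4 holds without feedback in the covariates. We have bounded memory only, not running time, and have not optimized the constants or their dependence on $d$.

## Appendix A. Proofs

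### Proof of Lemma 1

The process $\sum_{k\le t}\Lambda_{k,t}-t$ is a supermartingale. Optional stopping gives $\gamma\,\mathbb P_\infty(T\le t)\le\mathbb E_\infty T$. If $T$ is almost surely finite, let $t\to\infty$; otherwise $\mathbb E_\infty T=\infty$.

For GLR, let $\Lambda_{k,t}$ be the average of $e^{S_{k,t}(v)}$ over $v\in\Gamma$. By (1) with $s=1/(Gw)$, it is at least $e^{-1}(Gw)^{-d}\sup_\theta e^{S_{k,t}(\theta)}$ whenever $t-k<w$. ∎

### Proof of Lemma 2

(c) The inner ellipsoid in John's theorem has semi-axes at most $1$, with product at least $d^{-d}v$. Each is therefore at least $d^{-d}v$.

(a) Take $c_1=(3d+3)^{-d}$. Enlarge the given set to a convex body $P\subset\mathbb B$ of volume exactly $c_1V_j$. John's theorem gives $a+D\mathbb B\subset P\subset a+dD\mathbb B$. Here $D$ is positive definite, $\det D\le c_1m^{-j}$, and the eigenvalues of $D$ lie in $[d^{-d}c_1m^{-j},1]$.

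Round the entries of $a$ and $D$ to a mesh that is a small constant times $m^{-j}$. This gives $a',D'$ with $\|D^{-1}(a'-a)\|\le1$ and $\|D^{-1}(D'-D)\|\le1/2$. Then $P\subset a'+2(d+1)D'\mathbb B$, an ellipsoid of volume at most $(3d+3)^dc_1V_j=V_j$. Dilate it to volume $V_j$. Counting the possible pairs $(a',D')$ bounds the size of the family.

(b) By affine invariance, take $E=\mathbb B$. If $E'$ meets $\mathbb B$ and leaves $\lambda\mathbb B$, its longest semi-axis is at least $(\lambda-1)/2$. The product of its other semi-axes is then at most $2/(\lambda-1)$. Every line parallel to the longest axis meets $\mathbb B$ in length at most $2$. Hence $\operatorname{vol}(E\cap E')/\operatorname{vol}E\le C(d)/(\lambda-1)$, which is at most $c_1/m$ for large $C_1$. ∎

### Proof of Theorem 1

Constants in this proof depend on $d$ and $\kappa$.

**Memory.** We have $J=O(\log n/\log M)$ and $N_s=O(J^{d+1}m^{d(d+1)})$. Since $m^J=n^{O(1)}$, each ellipsoid takes $O(\log n)$ bits, as does each weight.

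The density $q_t$ is an average of densities $f_v$, so $|r_t|\le G$ on $\Gamma$. The tangent planes in step 3 thus have coefficients of size $O(G)$, and a fixed mesh of order $1/n$ suffices for the rounding. Each $F_x$ takes $O(\log n)$ bits.

The total is $O(N_s\log n)=O((\log n)^{d+2}\sqrt M)$, which is at most $M$. Also $R=O(J\log n)=O(L)$. It remains to show that every interval regret is at most $R$.

**Step 1: A level that does not fire has an accurate grid point.** Suppose that all regrets on intervals ending by time $t$ are at most $R$. Suppose also that level $j$ does not fire in rounds $s,\dots,t$, and that $\theta\in\Gamma\cap\Omega_j$ during these rounds. We claim that some grid point $x$ of level $j$ satisfies

$$\mathcal R_{s,t}(\theta)-\mathcal R_{s,t}(x)\le\eta(3R+2).\tag{6}$$

Let $s_0\le s$ be the first round after the grid was built. Use coordinates in which $\Omega_j=\mathbb B$. At time $t$ we have $\operatorname{vol}P_j/\operatorname{vol}\Omega_j>c_1/(m\lambda^d)$, so by Lemma 2(c), $P_j$ contains a ball of radius $\rho$.

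A frozen point violates its own constraint. Hence every grid point $x'$ in this ball is unfrozen, and

$$\mathcal R_{s_0,t}(x')\ge F_{x'}(x')-1\ge-R-2.$$

The convex hull of these points contains the concentric ball $B'$ of radius $\rho/2$. By concavity, $\mathcal R_{s_0,t}\ge-R-2$ on $B'$. Subtracting $\mathcal R_{s_0,s-1}\le R$ gives $\mathcal R_{s,t}\ge-2R-2$ on $B'$.

The ball $(1-\eta)\theta+\eta B'$ lies in $\Gamma\cap\Omega_j$ and has radius $\delta\sqrt d$, so it contains a grid point $x$. Concavity gives

$$\mathcal R_{s,t}(x)\ge(1-\eta)\mathcal R_{s,t}(\theta)-\eta(2R+2).$$

Since $\mathcal R_{s,t}(\theta)\le R$, this proves (6).

**Step 2: A first violation.** Suppose that $t\le n$ is the first time at which $\mathcal R_{k,t}(\theta)>R$ for some $k$ and $\theta$. Fix this $\theta$ and take the largest such $k$. Then $\mathcal R_{k,s}(\theta)>0$ for $k\le s<t$. It follows that

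$$\mathcal R_{s',s}(\theta)=\mathcal R_{k,s}(\theta)-\mathcal R_{k,s'-1}(\theta)\ge-R\qquad(k\le s'\le s<t).$$

Let $\Theta=\theta+(\Gamma-\theta)/(Gn)$, whose volume exceeds $V_J$. By (1), $\mathcal R_{s',s}\ge-R-1$ on $\Theta$ for the same $s',s$. Each $F_x$ majorizes the regret over the rounds it has accumulated. Thus, before time $t$, no constraint of a grid first used in round $k$ or later excludes a point of $\Theta$.

**Step 3: Following $\Theta$ through the levels.** Put $\tau_0=k-1$. Let $\tau_j'$ and $\tau_{j+1}$ be the first and second firing times of level $j$ strictly after $\tau_j$, or $\infty$ if they do not exist. We claim that

$$\Theta\subset E_j'\quad\text{at the end of every round in }[\tau_j,t-1].\tag{7}$$

This is clear for $j=0$. Assume it for $j$. Each firing of level $j$ in $[\tau_j',t-1]$ sets $E_j=E_j'\supset\Theta$ and builds a grid first used after round $k$. At each firing in $[\tau_{j+1},t-1]$, therefore, $\Theta$ lies in both $E_j$ and $E_j'$. By Step 2 it also lies in $P_j$. So whichever rule fires, the ellipsoid passed to level $j+1$ contains $\Theta$. This proves (7) for $j+1$.

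Since $\operatorname{vol}E_J'=V_J<\operatorname{vol}\Theta$, (7) forces $\tau_J\ge t$. Moreover, the algorithm ensures $E_j'\subset\Omega_j$ at the end of every round. So (7) places $\theta$ in the frame used by level $j$ in rounds $\tau_j+1,\dots,t-1$.

**Step 4: Adding the costs.** Remove from $[k,t]$ the round $t$ and the rounds $\tau_j',\tau_{j+1}$ for $j<J$. At most $2J+1$ rounds are removed. At most $2J$ stretches remain, and Step 1 applies to each.

Follow slot $0$ on the removed rounds, and the grid point given by (6) on each stretch. By (2) and (6), the log-likelihood of $\theta$ exceeds that of this slot sequence by at most

$$(2J+1)(1+d\log G)+2J\eta(3R+2)\le(2J+1)(1+d\log G)+R/2.$$

Weights always lie in $[1/(nN_s),1]$, and step 2 of the algorithm multiplies $w_i$ by at least $(1-1/n)f^{(i)}/q_t$. On any $l$ consecutive rounds, the log-likelihood of one slot therefore exceeds that of the predictor by at most $\log(nN_s)+2l/n$. Our sequence has at most $4J+1$ pieces, which contribute at most $(4J+1)\log(nN_s)+2$ in total.

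By (3), $\mathcal R_{k,t}(\theta)\le R$, a contradiction. ∎

### Proof of Theorem 3

The two recursions and a clock modulo $2n$ use $O(\log n)$ bits, so the total memory is at most $M$.

Let $\Lambda_{k,t}$ be the average, over the two copies, of $\prod_{i=k}^tq_i/f_{\theta_0}$. At an alarm, one of these products is at least $2\gamma$. Lemma 1 gives the ARL bound.

Every interval $[k,t]$ of length at most $n$ lies within a single run of one copy. For that copy, Theorem 1 gives $W_t\ge S_{k,t}(\theta)-O(L)-1$ for all $\theta\in\Gamma$. This proves the comparison with GLR. ∎

### Proof of Lemma 3

Markers produce the same observation under both laws, so we absorb them into the transitions of the automaton. Number the other rounds of the stage $1,2,\dots$, and identify the cells with $1,\dots,N$.

Let $D=(D_1,\dots,D_K)$ be the list. Given $D$, the cells shown, $c_1,c_2,\dots$, are i.i.d. with law

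$$\mu_D(a)=p+\frac{1-Np}{K}\sum_{i=1}^K\mathbf 1\{D_i=a\}.$$

Let $Z_t$ be the state reached when $c_1,\dots,c_t$ all receive response $0$. The outcome of the stage is determined by $(t,Z_t,a)$, where $t$ negative responses are followed by a positive response on cell $a$.

Fix a test function $\psi_t(s,a)\in[0,1]$. Put $\bar\psi_t(s)=N^{-1}\sum_a\psi_t(s,a)$ and $\pi_t=(1-p)^t$. We use the standard maximal inequality: if at most $e^{5M}$ variables $Y_s$ satisfy $\mathbb Ee^{xY_s}\le e^{vx^2/2}$ for all $x>0$, then $\mathbb E\max_sY_s\le\sqrt{10Mv}$.

Under $\mathbb Q$, the responses are independent of the cells. Applying Hoeffding's lemma to $K^{-1}\sum_i\psi_t(s,D_i)-\bar\psi_t(s)$ and maximizing over states gives

$$\mathbb E_{\mathbb Q}\psi=\sum_{t\ge0}p\pi_t\,\mathbb E\sum_a\mu_D(a)\psi_t(Z_t,a)\le\sum_{t\ge0}p\pi_t\,\mathbb E\bar\psi_t(Z_t)+\sqrt{\frac{5M}{2K}}.\tag{8}$$

Under $\mathbb P^*$, the node contains $u$, and the cell containing $u$ is given by the next base-$N$ digit of $u$. That digit is uniform and independent of the earlier history, of $D$, and of $(c_i)$. The stage ends when this cell is first shown.

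Let $\chi_{t,a}$ indicate that no probe among the first $t$ rounds chose $a$. It has mean $\pi_t$ and is independent of $D$. Since $\mu_D(a)\ge p$,

$$\mathbb E^*\psi\ge\sum_{t\ge0}\frac pN\,\mathbb E\sum_a\mathbf 1\{a\notin D\}\chi_{t,a}\psi_t(Z_t,a)\ge\sum_{t\ge0}\frac pN\,\mathbb E\sum_a\chi_{t,a}\psi_t(Z_t,a)-\frac KN.$$

For independently thrown balls, the indicators of empty bins are negatively associated [25]. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct indicators is at most the product of the expectations. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain, for each state $s$ and $x>0$,

$$\mathbb E\exp\Big(x\sum_a\psi_t(s,a)(\pi_t-\chi_{t,a})\Big)\le\exp(x^2N\pi_t/2).$$

The maximal inequality and $\sum_tp\sqrt{\pi_t}\le2$ now give

$$\mathbb E^*\psi\ge\sum_{t\ge0}p\pi_t\,\mathbb E\bar\psi_t(Z_t)-\frac KN-2\sqrt{\frac{10M}N}.\tag{9}$$

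The error terms in (8) and (9) sum to at most $2M^{-3/2}$ for $M\ge5$. Since $\psi$ was arbitrary, this bounds the total variation distance for one stage. Coupling the $J\le M$ stages in succession gives the last assertion. ∎

### Proof of Theorem 2

Take $\beta=0$ and $p=4J/n$, so that $\mathbb Q$ is the pre-change law. Add to the predictor a counter for its cumulative loss $-\sum_t\log q_t(y_t\mid z_t)$. Round each increment up to a multiple of $1/n$, and cap the counter at $Jh$. For each seed, the resulting automaton has at most $e^{5M}$ states.

Under $\mathbb Q$ we have $\mathbb E\tau=J/p=n/4$, so $\mathbb Q(\tau>n)\le1/4$. By time $\tau$, the loss of $f_{\theta_0}$ is at least $Jh$. Since $\prod_t q_t/f_{\theta_0}$ is a nonnegative martingale, the counter at time $\tau$ is at most $Jh-2$ with probability at most $e^{-2}$.

By Lemma 3, for large $n$ it holds with $\mathbb P^*$-probability at least $1/2$ that $\tau\le n$ and the counter exceeds $Jh-2$. The true loss then exceeds $Jh-3$. Losses are nonnegative, so the expected loss over $n$ rounds is at least $(Jh-3)/2$.

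The data are independent of the seed. We may therefore fix $u$ and a covariate sequence for which this bound holds with error-free responses. Responses drawn from $f_{\theta_u}$ have no errors with probability at least $1-n^{-3}$, and the expected total loss of $f_{\theta_u}$ is at most $1$. By (5), the expected regret is at least

$$(1-n^{-3})(Jh-3)/2-1\ge L.\qquad∎$$

### Proof of Theorem 4

Choose

$$p=\frac Jn,\qquad k_0=\Big\lfloor\frac{\log\gamma-3\log n}{h}\Big\rfloor,\qquad\beta=\frac{k_0}{k_0+\varepsilon n}.$$

Then $1\le k_0\le2n/\log n$. Call a round a *hit* if it is a marker or a probe of the cell containing $u$. Hits occur independently, at rate

$$\alpha=\beta+(1-\beta)p=\frac{k_0+\varepsilon J}{k_0+\varepsilon n}.$$

Set $I=\alpha h$. Since $k_0h\asymp\log\gamma$ and $Jh\asymp L$, we have $I\asymp(\log\gamma+L)/n$. Below, the filtration includes the round types and the lists.

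**Parts (ii) and (iii).** Both procedures stop once $S_{k,t}(\theta_u)\ge b$ on some interval of length at most $n^2$. In (ii), $b=\log\gamma+O(\log n)$. In (iii), $b=\log\gamma+O(L)$ by Theorem 3.

Let $k_1=\lceil(b+1)/h\rceil$. Starting at the change-point, make successive attempts, each lasting until $k_1$ hits have occurred or $n^2$ rounds have passed. Given any past, an attempt has expected length at most $k_1/\alpha=O(n)$. With probability $1-O(1/n)$, it collects all $k_1$ hits and contains no error.

In the absence of errors, a hit adds at least $h-2n^{-4}$ to the log-likelihood ratio, and any other round adds at least $-2n^{-4}$. Such an attempt therefore accumulates at least $k_1h-1\ge b$ and forces an alarm. As $b=O(n)$,

$$I\cdot\mathrm{CADD}_{\theta_u}\le hk_1\big(1+O(1/n)\big)\le b+O(\log n).$$

**Part (i), Step 1: Choice of the change-point.** Some multiple $\nu$ of $n^2$ satisfies $\mathbb P_\infty(T>\nu)>0$ and

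$$\mathbb P_\infty(T\le\nu+n^2\mid T>\nu)\le n^2/\gamma.\tag{10}$$

Otherwise $\mathbb E_\infty T\le n^2\sum_{i\ge0}\mathbb P_\infty(T>in^2)<\gamma$.

Condition on $T>\nu$ and count time from $\nu$. The seed and the initial state are independent of the new data. Let $\mathbb P$ be the post-change law with $u$ uniform on $U$. Over the first block, it can be coupled to agree with $\mathbb P^*$ except with probability $n^{-2}$.

Let $\sigma$ be the time of the $k_0$-th marker, so that $\mathbb E\sigma=k_0+\varepsilon n\le n$. Define

$$\Delta=(k_0-\text{number of markers up to }T)^+.$$

Then $\Delta>0$ exactly when $T<\sigma$. Future markers are independent of the past, so $\mathbb E(\sigma-T)^+=\mathbb E\Delta/\beta$. Therefore

$$\alpha\,\mathbb ET\ge k_0+\varepsilon J-\Big(1+\frac{\varepsilon J}{k_0}\Big)\mathbb E\Delta.\tag{11}$$

**Step 2: Stopping before $\sigma$ is unlikely.** Before time $\sigma$, the likelihood ratio of $\mathbb Q$ to $\mathbb P_\infty$ is at most $e^{k_0h}\le\gamma/n^3$. By (10),

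$$\mathbb Q(T<\sigma,\ T\le n^2)\le1/n.$$

The expected number of non-marker rounds before $\sigma$ is $\varepsilon n$. Under $\mathbb Q$, they yield $\varepsilon J$ positive responses on average, so $\mathbb Q(\tau<\sigma)\le\varepsilon$.

Fix the marker times, the seed and the initial state. Add one bit that records an alarm occurring before $\sigma$ and by time $n^2$, and apply Lemma 3. Since $\mathbb P(\sigma>n^2)\le1/n$, for large $n$ we obtain

$$\mathbb P(T<\sigma\text{ or }\tau<\sigma)\le\varepsilon+2M^{-1/2}+3/n\le2\varepsilon.\tag{12}$$

**Step 3: An early stop saves little.** Let $\mathcal B$ be the union of three events:

- $\sigma>n^2$;
- an error occurs in the block;
- $T\le n^2$ and $S_{1,T}(\theta_u)<k_0h$.

By a change of measure and (10), the third event has probability at most $e^{k_0h}n^2/\gamma\le1/n$. Hence $\mathbb P(\mathcal B)\le3/n$.

Let $Y_0$ count the probes before $\sigma$ that show the cell containing $u$. It is a sum of $k_0$ independent geometric variables on $\{0,1,\dots\}$, each with mean $\varepsilon J/k_0$. Thus

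$$\mathbb EY_0^2\le2(\varepsilon J)^2+\varepsilon J\le(2\varepsilon J+1)^2.$$

Let $Y_1$ count the lists in the block that include the cell containing $u$. Then $\mathbb EY_1\le JK/N\le1$. A positive decoy ends its stage, so outside $\mathcal B$ there are at most $Y_0+Y_1$ positive non-marker responses before $\sigma$.

A positive response adds at most $h$ to the log-likelihood ratio. A negative one adds at most $2p\le2h/n$. Consequently, outside $\mathcal B$,

$$\Delta\le Y_0+Y_1+2\sigma/n.\tag{13}$$

By (12), the Cauchy–Schwarz inequality and $\Delta\le k_0\le n$,

$$\mathbb E\Delta\le\sqrt{2\varepsilon}\,(2\varepsilon J+1)+6\le\varepsilon J/5+7.$$

Also, (12) gives $(\varepsilon J/k_0)\mathbb E\Delta\le2\varepsilon^2J$. Substituting into (11), with room to spare,

$$\alpha\,\mathbb ET\ge k_0+\varepsilon J/2-14.\tag{14}$$

Multiply by $h$ and use (5):

$$I\,\mathbb ET\ge\log\gamma-18\log n+\varepsilon AL/4\ge\log\gamma+L.$$

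The last step uses $\varepsilon A/4=70$ and $L\ge\log n$. Finally, $\mathbb ET$ is an average over $u$ of conditional delays, so some $\theta_u$ satisfies (i). ∎

### Proof of Corollary 1

Take the parameter given by Theorem 4(i) and compare with (ii). For (a), $I\asymp1$, and $L-C\log n\ge L/2$ once $c\le1/(2C)$. For (b), the ratio is at least $L/(\log\gamma+C\log n)$, which is of order $\log\gamma/\log M$. ∎

### Proof of Theorem 5

Take $\nu=0$ and keep the notation of the proof of Theorem 4. Inequality (11) still holds, and now $\varepsilon J\le k_0$. For either procedure, an alarm at $T\le n^2$ requires

$$\max_k\log\Lambda_{k,T}\ge\log\gamma-2\log n\ge k_0h.\tag{15}$$

Fix a branch $k\le n^2$ and a stage lying within $[k,n^2]$. Say that the branch *wins* the stage if the product of its factors $q_{k,t}/f_{\theta_0}$ over the non-marker rounds of that stage exceeds $eM$. Under $\mathbb Q$, given the past, this product exceeds $M$ with probability at most $1/M$.

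Add to the branch a counter for its loss on these rounds, with increments rounded up to multiples of $n^{-2}$ and a cap of $n^2$. The automaton has at most $e^{5M}$ states. Together with the stage length, the counter determines an event that contains a win and implies that the product exceeds $M$. By Lemma 3, the conditional $\mathbb P^*$-probability of a win is at most $1/M+2M^{-3/2}\le2/M$.

Let $i=\lceil6\log n/\log M\rceil$, so that $J\le Ai$. For large $n$, the branch wins at least $i$ stages with probability at most

$$\binom Ji\Big(\frac2M\Big)^i\le\Big(\frac{2eA}M\Big)^i\le M^{-i/2}\le n^{-3}.$$

Redefine the third event in $\mathcal B$ to be that some branch $k\le n^2$ wins at least $i$ stages. Again $\mathbb P(\mathcal B)\le3/n$.

Work outside $\mathcal B$, and suppose first that $T<\sigma\le\tau$. A branch has fewer than $i$ wins and at most one initial partial stage. The positive responses in these stages contribute at most $ih$ to its log-statistic. Its other complete stages contribute at most $J(1+\log M)$, and all remaining negative responses contribute at most $2p\sigma$. Each marker contributes at most $h$. By (15),

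$$\Delta\le i+\frac{J(1+\log M)}h+\frac{2\sigma}n\le\Big(\frac7A+4c\Big)J+\frac{2\sigma}n\le\frac{\varepsilon J}{20}+\frac{2\sigma}n.$$

If instead $\tau<\sigma$, then (15) gives (13) as before. The proof of (12), applied to an automaton with one state, shows that $\mathbb P(\tau<\sigma)\le2\varepsilon$. Combining the two cases,

$$\mathbb E\Delta\le\varepsilon J/20+\varepsilon J/5+7=\varepsilon J/4+7.$$

The factor multiplying $\mathbb E\Delta$ in (11) is at most $2$. Hence (14) holds, and the conclusion follows as in Theorem 4. ∎
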